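# Learning Non-degenerate Graphical Models: The Sample Complexity Exponent is 6/7

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ray, Sanghavi and Shakkottai studied discrete graphical models in which every neighbor of a node lowers its conditional entropy by more than $\epsilon$, whatever the conditioning set. Their greedy algorithms recover a $p$-node graph with probability $1-\delta$ from $O(N^2\epsilon^{-5}L)$ samples, where $N=|\mathcal X|^{\log|\mathcal X|/\epsilon}$ and $L=\log(p/\delta)$. We determine how far this bound can be improved. Consider all strictly positive models with this property over a fixed alphabet $\mathcal X$, with no further restriction on degree or interaction order. As $\epsilon\to0$, uniformly in $p\ge\log|\mathcal X|/\epsilon$ and $\delta\le1/3$, their minimax sample complexity is $N^{o(1)}(N^{6/7}L^{1/7}+L)$. The lower bound holds for every estimator and uses no computational assumption. It survives pairwise correlation decay at any fixed rate, even when small super-neighborhoods are given. The proof uses mixtures of random codes to hide an arbitrary conditional independence problem with binary outcomes inside a non-degenerate model of almost the largest possible degree.**

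## I. Introduction

The graph of a Markov random field can be learned only if its edges leave a measurable trace. Ray, Sanghavi and Shakkottai [1] express this by a non-parametric condition: adjacent variables have conditional mutual information above $\epsilon$ given any set of other variables. Under this condition their greedy algorithms learn graphs of any girth. The price is a number of samples exponential in $1/\epsilon$.

The exponential arises from a bound on the number of greedy steps, so it might be an artifact of the method. The condition is also very strong, because it makes each edge visible under every conditioning set, including the empty one. We show that the exponential is nevertheless unavoidable, and we find its exponent.

### A. Main Contributions

Throughout, $q=|\mathcal X|\ge2$ is fixed, and

$$K=\frac{\log q}{\epsilon},\qquad N=q^{K},\qquad L=\log\frac p\delta,\qquad \Psi=N^{6/7}L^{1/7}+L .$$

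The first two results below are for small $\epsilon$, $p\ge K$ and $\delta\le 1/3$.

- Every estimator needs $N^{-o(1)}\Psi$ samples on some positive non-degenerate model (Theorem 2). This remains true under the correlation decay and super-neighborhood assumptions of [1].
- A search based estimator succeeds with $O(\epsilon^{-9}\Psi)$ samples, so the lower bound is tight up to $N^{o(1)}$.
- The main tool is an embedding (Theorem 1). It converts a conditional independence problem with two binary variables and $N^{1-o(1)}$ conditioning values into the question of whether one edge is present in a non-degenerate model.

**Example:** Take binary variables, measure $\epsilon$ in bits, fix $\delta$, and let $p\ge1/\epsilon$ be polynomial in $1/\epsilon$. The guarantee in [1] is $2^{(2+o(1))/\epsilon}$ samples. The best possible is $2^{(6/7+o(1))/\epsilon}$.

### B. Related Work

Earlier work falls into three groups.

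*Algorithms.* Greedy minimization of conditional entropy was introduced in [2] for graphs of large girth and extended in [1]. Exhaustive search over conditioning sets appears in [3], [4], and our estimator is of that kind. Later algorithms [5]–[7] need no correlation decay. Their guarantees assume bounds on the strength and order of the interactions, so they do not cover the class studied here.

*Lower bounds.* A counting argument gives $\Omega(\Delta\log p)$ samples for maximum degree $\Delta$ [3]. Santhanam and Wainwright [8] obtain exponential bounds for Ising models from models that are exponentially close in divergence. Such models do not exist in our class: if $P$ has an edge that $P'$ lacks, then $D(P\|P')>\epsilon$. We know of no earlier lower bound for this class that is superpolynomial in $1/\epsilon$.

The closest work is by Gao, Wang and Aragam [9]. They transfer minimax rates from conditional independence testing to the learning of poly-forests, by placing hard three-node instances on disjoint sets of nodes. We also use disjoint copies. However, their conditioning sets have one node, while ours have about $K$ nodes and all their subsets must be controlled.

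*Testing and conditioning.* The number $6/7$ comes from the testing bounds of Canonne, Diakonikolas, Kane and Stewart [10], which we use as a black box; see also [11]. Confidence terms of a similar shape occur for other testing problems in [12].

The correlation rounding lemma [13] says that conditioning makes a typical pair of variables nearly independent. Jain, Koehler and Risteski [14] proved that its order is tight for average covariance. We need a lower bound for every pair and every conditioning set, with the exact constant. Our starting point is the known use of uniform matroids to realize symmetric entropy functions over large alphabets [15].

Section II fixes the model. Section III constructs the hard models and Section IV collects the testing bounds. Section V states the main result, and Section VI compares it with the known guarantees. Proofs are in the Appendix.

## II. Brief Review: Non-degenerate Graphical Models

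Let $P$ be a strictly positive law of $X=(X_i)_{i\in V}$ on $\mathcal X^p$. Its Markov graph $G$ joins $i$ and $j$ when $I(X_i;X_j|X_{V\setminus\{i,j\}})>0$. A node $i$ is independent of all other nodes given its neighborhood $\mathcal N_i$. Logarithms are natural, and $h$ is the binary entropy function. The two assumptions of [1] are as follows.

**(A1) Non-degeneracy:** $I(X_i;X_j|X_A)>\epsilon$ for every edge $(i,j)$ and every $A\subseteq V\setminus\{i,j\}$.

**(A2) Correlation decay:** For a decreasing positive function $f$ and all distinct $i,j$ at finite graph distance $d(i,j)$,

$$\phi_i(j):=\max_{x,x'}\|P(X_i|X_j=x)-P(X_i|X_j=x')\|_{TV}<f(d(i,j)).$$

A *super-neighborhood* of $i$ is a set $S_i\supseteq\mathcal N_i$ supplied to the estimator. We write $\mathcal P(p,\epsilon)$ for the strictly positive laws satisfying (A1). An estimator sees $n$ independent samples and must output $G$.

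**Lemma 1** *(a) Under (A1), every degree is less than $K$. (b) If two laws of $(X_u,X_v,Y)$ are within total variation $\tau\le1/2$, their values of $I(X_u;X_v|Y)$ differ by at most $2h(\tau)+2\tau\log q$.*

*Proof:* For (a), the chain rule gives $|\mathcal N_i|\epsilon<I(X_i;X_{\mathcal N_i})\le\log q$ whenever $\mathcal N_i\neq\emptyset$. For (b), couple the two laws optimally and let $E$ indicate disagreement. Then

$$H(X_u|Y)\le h(\tau)+H(X_u|Y,E)\le h(\tau)+\tau\log q+H(X'_u|Y').$$

Apply this in both directions, to $Y$ and to $(Y,X_v)$. ■

## III. Hard Graphical Models

**Main idea:** Start from the diamond network of [1], in which nodes $a$ and $b$ share $k$ neighbors. The edge $(a,b)$ is hard to test if the model depends on these neighbors through an arbitrary table. But such a table makes the common neighbors adjacent to one another. All the new edges must then satisfy (A1), and the correct exponent requires $k=(1-o(1))K$, the limit allowed by Lemma 1.

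We separate the two tasks. A *carrier* distribution provides the information on the edges while occupying an exponentially small fraction of the configurations. The testing problem is placed in the remaining space.

Let $U_k=[k]\cup\{a,b\}$ and $Z=X_{[k]}$. A *triple* $(u,v,A)$ consists of distinct $u,v\in U_k$ and a set $A\subseteq U_k\setminus\{u,v\}$. It is *regular* unless $\{u,v\}=\{a,b\}$ and $A=[k]$. We abbreviate $I(X_u;X_v|X_A)$ under $P$ to $I_P(u;v|A)$. Fix $\rho\in(0,1/10)$. Asymptotic notation in this section and its proofs refers to $k\to\infty$ with $q,\rho$ fixed.

### A. Codes of Random Dimension

**Idea:** In a generic linear code of dimension $r$, a triple has information $\log q$ when $|A|=r-1$, and none otherwise. A uniformly random dimension therefore gives each triple about $(\log q)/k$. Small fields have no generic codes of this length, but the average survives.

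Identify $\mathcal X$ with a product of finite fields, by factoring $q$ into prime powers. A *code* is an additive subgroup $C\subseteq\mathcal X^{U_m}$. It is *anchored* if each codeword is determined by its coordinates in $[m]$. We write $I_C$ for information under the uniform law on $C$.

**Lemma 2** *There is $D_0=D_0(q,\rho)$ such that for each $m\ge D_0$ some random anchored code $C\subseteq\mathcal X^{U_m}$ satisfies*

$$\mathbb E\,I_C(u;v|A)\ge(1-\rho)\frac{\log q}{m}$$

*for all regular triples with $|A|\ge D_0$.*

### B. The Carrier

**Idea:** Lemma 2 bounds information given the identity of the code, which is not a node of the model. We use only polynomially many codes and freeze a small fraction of the coordinates of each. A large conditioning set then reveals which code is in use. Small conditioning sets are handled by additional point masses.

Put $M=k^6$ and $t=\lceil\log^2k\rceil$. Draw the following $2M$ components independently.

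- *Code components* $P_1,\dots,P_M$. For each $s$, put every node of $[k]$ in a frozen set $\Phi_s$ independently with probability $\rho$. Draw the code of Lemma 2 on $([k]\setminus\Phi_s)\cup\{a,b\}$, or take the zero code if $k-|\Phi_s|<D_0$. Extend it by zeros on $\Phi_s$, and translate it by a uniform vector $y^s\in\mathcal X^{U_k}$. Let $P_s$ be uniform on this coset.
- *Point components* $w^1,\dots,w^M\in\mathcal X^{U_k}$. For each $s$, choose $\vartheta$ uniformly from $\{1-1/t,\,1-2/t\}$. Given $\vartheta$, the coordinates of $w^s$ are independent, equal to $0$ with probability $\vartheta$ and to $1$ otherwise.

Call a law $\mu$ on $\mathcal X^{U_k}$ *$t$-wise uniform* if all its marginals on $t$ nodes are uniform. For such a law define

$$P^\mu=\frac{1-2\rho}{M}\sum_{s=1}^MP_s+\frac\rho M\sum_{s=1}^M\delta_{w^s}+\rho\mu. \tag{1}$$

The first two terms, normalized, form the carrier.

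**Lemma 3** *For large $k$ the components can be chosen so that the following hold for all $t$-wise uniform $\mu$ simultaneously.*

1. *The projections to $[k]$ of the $2M$ supports are pairwise disjoint. Their union $\Sigma$ has size at most $e^{-\rho k/4}q^k$.*
2. *Every regular triple has $I_{P^\mu}(u;v|A)\ge(1-6\rho)(\log q)/k$.*
3. *$P^\mu(X_u=x,X_v=x')\ge(1-\rho)q^{-2}-k^{-2}$ for all $u\ne v$ and all $x,x'$.*

### C. Embedding a Testing Problem

**Idea:** We spread each conditioning value of the testing problem over a coset that avoids $\Sigma$. The coset is chosen so that the resulting law is $t$-wise uniform. It can then serve as $\mu$ in (1).

**Theorem 1 (Embedding)** *Fix $q\ge2$ and $\rho\in(0,1/10)$. Let $k$ be sufficiently large and $J=\lceil q^{(1-\rho)k}\rceil$. There is a Markov kernel $T$ from $\{0,1\}^2\times[J]$ to $\mathcal X^{U_k}$ with the following property. For every strictly positive law $Q$ of $(Y_1,Y_2,W)$, the output law $P=QT$ is strictly positive, and:*

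1. *$I_P(u;v|A)>(1-7\rho)(\log q)/k$ for every regular triple.*
2. *$I_P(a;b|[k])\ge\rho\, I_Q(Y_1;Y_2|W)-1/k$. Moreover, $I_P(a;b|[k])=0$ if $I_Q(Y_1;Y_2|W)=0$.*
3. *$\phi_u(v)\le2\rho q$ for all $u\neq v$.*

**Remark:** Taking $I_Q(Y_1;Y_2|W)$ to be a positive constant and letting $\rho\to0$ shows that the degree bound in Lemma 1 is asymptotically attained by complete graphs, for every fixed alphabet.

## IV. Testing Conditional Independence

In the problem $\mathcal T(q,J,\tau)$, one samples from an unknown law of $(Y_1,Y_2,W)$ on $\mathcal X^2\times[J]$. Under the null hypothesis, $Y_1$ and $Y_2$ are independent given $W$. Under the alternative, the law is at total variation distance more than $\tau$ from every null law. We use two consequences of [10, Theorems 1.1 and 1.3].

**(F1)** For $\tau\in(0,1)$, some test for $\mathcal T(q,J,\tau)$ has both errors at most $1/3$ and uses $O(qJ^{6/7}\tau^{-2})$ samples.

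**(F2)** There are absolute constants $\tau_0,c_0>0$ such that, for large $J$, every test for $\mathcal T(2,J,\tau_0)$ with both errors at most $1/3$ uses more than $c_0J^{6/7}$ samples.

By Pinsker's inequality, the alternatives in (F2) have $I(Y_1;Y_2|W)\ge2\tau_0^2$. Strictly positive laws are dense in both hypotheses, and error probabilities are continuous in the law. Hence (F2) also holds for tests that need only work on strictly positive laws.

We need versions of these facts for small error probabilities. Both follow by splitting $[J]$ into groups. The *overlap* of two laws is one minus their total variation distance.

**Lemma 4** *For every integer $R\ge1$, some test for $\mathcal T(q,J,\tau)$ has both errors at most $e^{-R}$ and uses $O(q\tau^{-4}(J^{6/7}R^{1/7}+R))$ samples.*

**Lemma 5** *There are absolute constants $c\in(0,1/2)$ and $J_0\ge1$ with the following property. For integers $1\le R\le J/J_0$, there are finitely supported priors $\pi_0,\pi_1$ on strictly positive laws on $\{0,1\}^2\times[J]$ such that:*

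- *$I(Y_1;Y_2|W)=0$ under $\pi_0$, and $I(Y_1;Y_2|W)\ge2\tau_0^2$ under $\pi_1$;*
- *for $n\le cJ^{6/7}R^{1/7}$, the two mixture laws of $n$ samples have overlap at least $c^R$.*

## V. Main Result

**Theorem 2** *Fix an alphabet size $q\ge2$, a number $\eta>0$ and a decreasing positive function $f$. There is $\epsilon_0>0$ such that the following hold for all $\epsilon<\epsilon_0$, $p\ge K$ and $0<\delta\le1/3$.*

*1) **Lower bound:** Let $n\le N^{-\eta}\Psi$. There is a partition of $V$ into blocks of at most $K$ nodes such that every estimator errs with probability greater than $\delta$ on some $P\in\mathcal P(p,\epsilon)$ that satisfies (A2) with $f$ and has all its edges inside blocks. The estimator may know the partition, and hence super-neighborhoods of size less than $K$.*

*2) **Upper bound:** Some estimator recovers $G$ with probability at least $1-\delta$ for every $P\in\mathcal P(p,\epsilon)$, using $O_q(\epsilon^{-9}\Psi)$ samples. It needs neither (A2) nor super-neighborhoods.*

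Since $\epsilon^{-9}=N^{o(1)}$, the minimax sample complexity is

$$n^*=N^{o(1)}\left(N^{6/7}L^{1/7}+L\right)\qquad(\epsilon\to0), \tag{2}$$

uniformly in $p\ge K$ and $\delta\le1/3$.

## VI. Performance Comparison

| Method | Type of bound | Samples |
|---|---|---|
| $RecGreedy$, $GreedyP$ [1] | sufficient | $O(N^2\epsilon^{-5}L)$ |
| $FbGreedy$, fixed $\alpha$ [1] | sufficient | $O(N^{4/(1-\alpha)}\epsilon^{-5}L)$ |
| Theorem 2, part 2 | sufficient | $O(\epsilon^{-9}(N^{6/7}L^{1/7}+L))$ |
| Theorem 2, part 1 | necessary | $N^{-o(1)}(N^{6/7}L^{1/7}+L)$ |

TABLE I: Sample complexity under (A1) for a fixed alphabet, small $\epsilon$, $p\ge K$ and $\delta\le1/3$.

### A. Comparison with the greedy algorithms

When $L=N^{o(1)}$, equation (2) reads

$$n^*=|\mathcal X|^{(6/7+o(1))\log|\mathcal X|/\epsilon}.$$

The unusual form of the bound in [1] is therefore correct. Its constant $2$ can be lowered to $6/7$ and no further. When $L\ge N$, equation (2) reads $n^*=N^{o(1)}L$, so the exponential factor need not multiply $\log p$.

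Our estimator performs up to $p^{K+3}$ tests. Given super-neighborhoods of size at most $\xi$, the search can be confined to them, leaving at most $p\,\xi\,2^{\xi}$ tests. We do not show that a greedy algorithm attains (2).

### B. Which assumptions could help?

Assumption (A2) does not change (2). The hard models have degree close to $K$ and interactions of high order, so the lower bound does not apply to a fixed degree or to Ising models. It also makes no claim under Dobrushin's condition, which [1] uses as a sufficient condition for (A2). We leave the optimal rate under that stronger condition open.

## Appendix

We prove Lemmas 2 and 3, Theorem 1, Lemmas 4 and 5, and Theorem 2, in that order.

**Lemma 2**

*Proof:* Information adds over products of codes, so it suffices to treat one field $F$, of order $\ell$.

For a given $r$, draw independent uniform vectors $g_u\in F^r$, $u\in U_m$, and form the code $\{(\langle x,g_u\rangle)_u:x\in F^r\}$. The entropy of a set of coordinates is $\log\ell$ times the rank of their vectors. Thus $I_C(u;v|A)=\log\ell$ if $g_u$ lies in the span of the vectors indexed by $A\cup\{v\}$ but not in the span of those indexed by $A$. Otherwise $I_C(u;v|A)=0$.

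The code is anchored if $g_1,\dots,g_m$ span $F^r$. This fails with probability at most $\ell^{r-m}$, and in that case we replace the code by the zero code.

Let $D\ge2$ be a constant to be chosen, and put $\kappa=4\ell^{6D+3}$. Choose $r$ with probability proportional to the following weights: $1$ for each $0\le r\le m-D$, and $\kappa$ for each of $r=m-1$ and $r=m$. The total weight is at most $m+2\kappa$.

Fix a regular triple with $j=|A|\ge D$. We show that the weighted sum over $r$ of $\mathbb E I_C(u;v|A)/\log\ell$ is at least $1-\rho/2$. Dividing by the total weight then proves the lemma for large $m$.

*Case $j\le m-2D$.* Let $\sigma_r(j)$ be the probability that a uniform vector of $F^r$ lies in the span of $j$ independent uniform vectors. Then $\sigma_0(j)=1$ and $\sigma_r(j)\le\min(1,\ell^{j-r})$, so $\sum_r\sigma_r(j)\le j+2$. Before the replacement,

$$\mathbb E I_C(u;v|A)/\log\ell=\sigma_r(j+1)-\sigma_r(j).$$

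Among $j+1$ uniform vectors, one has a nonzero first coordinate with probability $1-\ell^{-j-1}$. Modulo the first such vector, all other vectors are independent and uniform in a space of dimension $r-1$. Hence

$$\sigma_r(j+1)\ge(1-\ell^{-j-1})\,\sigma_{r-1}(j)\qquad(r\ge1).$$

Summing over $r$ gives

$$\sum_{r=0}^{m-D}\big[\sigma_r(j+1)-\sigma_r(j)\big]\ge1-\sigma_{m-D}(j)-(j+2)\ell^{-j-1}\ge1-2^{-D}-(j+2)2^{-j-1}.$$

The replacement costs at most $\sum_{r\le m-D}\ell^{r-m}\le2^{1-D}$. For large $D$, what remains is at least $1-\rho/2$.

*Case $j>m-2D$.* Let $\Lambda$ be the span of $\{g_l:l\in A\cap[m]\}$. At most $2D+1$ nodes of $[m]$ lie outside $A$. Up to symmetry there are three kinds of regular triple, and for each we name an event.

- If $u,v\in[m]$, take $r=m-1$. Require that $\{g_l:l\in[m]\setminus\{v\}\}$ is a basis, that $g_v\in g_u+\Lambda$, and that $g_a,g_b\in\Lambda$.
- If $u\in[m]$ and $v=a$, take $r=m$. Require that $g_1,\dots,g_m$ is a basis, that $g_a\in g_u+\Lambda$, and that $g_b\in\Lambda$.
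- If $\{u,v\}=\{a,b\}$, regularity provides a node $l\in[m]\setminus A$. Take $r=m$. Require that $g_1,\dots,g_m$ is a basis and that $g_a,g_b\in g_l+\Lambda$.

On each event, no replacement occurs and $I_C(u;v|A)=\log\ell$. The basis condition has probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Given the basis, $\Lambda$ has codimension at most $2D+1$, and at most three further vectors are constrained. Each event therefore has probability at least $1/\kappa$, and the weighted sum is at least $1$. ■

**Lemma 3**

*Proof:* We show that the random components have all three properties with probability $1-o(1)$.

*Part 1.* Two code components are separated by any node of $[k]$ that is frozen in both and has different translations. This occurs at each node independently with probability at least $\rho^2/2$. A code and a point are separated at each node with probability at least $\rho/2$. Given their parameters $\vartheta$, two points differ at each node with probability at least $1/t$.

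So a given pair of projections meets with probability at most $e^{-k/t}$ for large $k$. A union bound over the pairs gives disjointness. Also $\mathbb Eq^{-|\Phi_s|}\le(1-\rho/2)^k$, so

$$\mathbb E|\Sigma|\le Mq^ke^{-\rho k/2}+M.$$

Markov's inequality gives the size bound.

*Concentration.* Suppose a function of the $2M$ components changes by at most $1/M$ when one component is changed. By McDiarmid's inequality, it is within $k^{-2}$ of its mean except with probability $2e^{-k^2}$. We apply this simultaneously to the following $e^{O(k)}$ functions:

- $P^\mu(X_B=x)$, for $|B|\le t$ and $x\in\mathcal X^B$;
- $(M\log q)^{-1}\sum_sI_{P_s}(u;v|A)$, for each triple;
- the least error probability $\mathrm{err}(B)$ in guessing $\Theta$ from $X_B$, for $B\subseteq[k]$ with $|B|=t-3$.

Here $\Theta=s$ if the sample in (1) comes from $P_s$, and $\Theta=0$ otherwise. The last function has bounded differences because the error of each fixed guessing rule does. None of these functions depends on $\mu$, since $\mu$ is $t$-wise uniform.

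*Part 3.* The random translation makes $\mathbb EP_s$ uniform. Hence $\mathbb EP^\mu(X_B=x)\ge(1-\rho)q^{-|B|}$ for $|B|\le t$, and Part 3 follows from concentration.

*Part 2, for $|A|=j\le t-2$.* Write $\pi(B)=P^\mu(X_B=0)$. For $|B|\le t$, its mean is $\nu_{|B|}$, where

$$\nu_i=\int\vartheta^i\,d\lambda(\vartheta),\qquad \lambda=(1-\rho)\delta_{1/q}+\tfrac\rho2\delta_{1-1/t}+\tfrac\rho2\delta_{1-2/t}.$$

Keeping only the two atoms near $1$, we get for large $k$

$$\nu_j\nu_{j+2}-\nu_{j+1}^2=\frac12\iint(\vartheta\vartheta')^j(\vartheta-\vartheta')^2\,d\lambda\, d\lambda\ge\frac{\rho^2}{100t^2}.$$

By concentration,

$$\Gamma:=\pi(A)\pi(A\cup\{u,v\})-\pi(A\cup\{u\})\pi(A\cup\{v\})\ge\frac{\rho^2}{200t^2}.$$

Given $X_A=0$, the indicators of $X_u=0$ and $X_v=0$ have covariance $\Gamma/\pi(A)^2$. Pinsker's inequality yields

$$I_{P^\mu}(u;v|A)\ge2\Gamma^2/\pi(A)^3\ge2\Gamma^2.$$

The right side has order at least $\log^{-8}k$, which exceeds $(\log q)/k$ for large $k$.

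*Part 2, for $|A|\ge t-1$.* With probability at least $1-2\rho$, neither $u$ nor $v$ is in $\Phi_s$ and the triple $(u,v,A\setminus\Phi_s)$ is regular on the unfrozen nodes. For the pair $\{a,b\}$, this only requires one fixed node of $[k]\setminus A$ to be unfrozen. With probability $1-o(1)$, at least $D_0$ nodes of $A\cap[k]$ are unfrozen.

Frozen coordinates are constant under $P_s$. Lemma 2 therefore gives

$$\mathbb EI_{P_s}(u;v|A)\ge(1-3\rho)(1-\rho)\frac{\log q}k\ge(1-4\rho)\frac{\log q}k.$$

By concentration,

$$I(X_u;X_v|X_A,\Theta)\ge(1-2\rho)(1-4\rho)\frac{\log q}k-O(k^{-2}). \tag{3}$$

It remains to remove $\Theta$. Choose $B\subseteq A\cap[k]$ with $|B|=t-3$. Call $s$ *consistent* if $X_B$ agrees with $y^s$ on $B\cap\Phi_s$. Guess the first consistent index, or $0$ if there is none.

If $\Theta\ge1$, then $\Theta$ is consistent. So an error requires a consistent index $s\ne\Theta$. A sample from any other component is independent of $(\Phi_s,y^s)$, and thus makes $s$ consistent with probability at most $(1-\rho/2)^{t-3}$. Hence

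$$\mathbb E\,\mathrm{err}(B)\le M(1-\rho/2)^{t-3}=o(k^{-2}),$$

and concentration gives $\mathrm{err}(B)\le2k^{-2}$. By Fano's inequality,

$$H(\Theta|X_A)\le H(\Theta|X_B)=O(k^{-2}\log k).$$

Finally, the chain rule gives

$$I(X_u;X_v|X_A)\ge I(X_u;X_v|X_A,\Theta)-H(\Theta|X_A).$$

Since $(1-2\rho)(1-4\rho)>1-6\rho$, inequality (3) proves Part 2 for large $k$. ■

**Theorem 1**

*Proof:* Fix components as in Lemma 3. Their projections are disjoint and the codes are anchored. So under the carrier, $(X_a,X_b)=\psi(Z)$ for a function $\psi$ on $\Sigma$. Extend $\psi$ arbitrarily to $\mathcal X^k$.

*A spreading code.* Put $r=t+\lceil(t+1)\log_2(k+2)\rceil=O(\log^3k)$. Over each field factor $F$ of $\mathcal X$, draw $k+2$ uniform vectors in $F^r$. Some $t$ of them are dependent with probability at most $(k+2)^t2^{t-r}=o(1)$. The first $k$ fail to span with probability at most $2^{r-k}=o(1)$. So there is an anchored code $C_0\subseteq\mathcal X^{U_k}$ of size $q^r$ whose uniform law is $t$-wise uniform.

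The projection of $C_0$ to $[k]$ has $q^{k-r}$ cosets in $\mathcal X^k$. The number that avoid $\Sigma$ is at least

$$q^{k-r}-e^{-\rho k/4}q^k\ge J$$

for large $k$. Choose $J$ such cosets, with representatives $z_1,\dots,z_J$ and union $\Omega$.

*The kernel.* On input $(Y_1,Y_2,W)$, do the following, using independent randomness.

1. With probability $1-\rho$, draw $(Z,X_a,X_b)$ from the carrier. Otherwise set $(Z,X_a,X_b)=(z_W,Y_1,Y_2)+x$, with $x$ uniform in $C_0$.
2. With probability $k^{-3}$, overwrite the result by drawing $Z$ uniformly from $\mathcal X^k\setminus\Omega$ and setting $(X_a,X_b)=\psi(Z)$.
3. Replace each of $X_a,X_b$ by a uniform symbol, independently with probability $k^{-3}$.

As $Q$ is positive, every value of $Z$ has positive probability after step 2. Step 3 then makes $P$ strictly positive.

The law after step 1 is $P^\mu$, where $\mu$ is a mixture of translates of the uniform law on $C_0$. This $\mu$ is $t$-wise uniform. Steps 2 and 3 move the law by at most $3k^{-3}$ in total variation. By Lemma 1, they change each conditional mutual information by $O(k^{-3}\log k)$. Part 1 now follows from Lemma 3.

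For Part 2, consider the law after step 1 or after step 2. If $Z\notin\Omega$, then $(X_a,X_b)=\psi(Z)$ is determined. If $Z\in\Omega$, then $Z$ determines $W$ and $x$, and the conditional law of $(X_a,X_b)$ is a translate of $Q(Y_1,Y_2|W)$. In particular,

$$I_{P^\mu}(a;b|[k])=\rho I_Q(Y_1;Y_2|W),$$

which gives the inequality. If $I_Q(Y_1;Y_2|W)=0$, all these conditional laws are products, and step 3 keeps them so.

For Part 3, Lemma 3 shows that every value of $(X_u,X_v)$ has probability at least $(1-2\rho)q^{-2}$ under $P$. Given any value of $X_v$, the law of $X_u$ thus contains the uniform law with weight at least

$$\frac{(1-2\rho)/q}{(1-2\rho)/q+2\rho}\ge1-2\rho q.$$

Two such laws are within total variation $2\rho q$. ■

**Lemma 4**

*Proof:* Split $[J]$ into at most $R$ groups of size at most $\lceil J/R\rceil$. By (F1) and majority voting, there is a test for one group, at distance $\tau/2$, with both errors at most $\tau/64$. It uses

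$$n_0=O\big(q\lceil J/R\rceil^{6/7}\tau^{-3}\big)$$

samples.

Draw $n=mn_0$ samples, where $m=\lceil CR/\tau\rceil$ and $C\ge8$ is a large absolute constant. Sort them by group, cut each group's samples into batches of size $n_0$, and discard the leftovers. Test each batch, and reject if at least $\tau m/16$ batches reject. Given the group labels of the samples, the batches are independent.

Under the null hypothesis there are at most $m$ batches, each rejecting with probability at most $\tau/64$. The Chernoff bound gives error $e^{-\Omega(\tau m)}$.

Under the alternative, the distance to the null is at most the weighted average of the distances within groups. So the groups at distance more than $\tau/2$ have total mass more than $\tau/2$. Except with probability $e^{-\tau n/16}$, they receive at least $\tau n/4$ samples, and these form at least $\tau m/4-R\ge\tau m/8$ batches. At least half of those batches reject, except with probability $e^{-\Omega(\tau m)}$.

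For large $C$ both errors are at most $e^{-R}$, and $n$ has the stated order. ■

**Lemma 5**

*Proof:* Split $[J]$ into $R$ groups, each of size at least $J_1=\lfloor J/R\rfloor$. Put $n_0=\lfloor c_0J_1^{6/7}/2\rfloor$. For large $J_0$ we have $n_0\ge1$ and $Rn_0=\Omega(J^{6/7}R^{1/7})$. It therefore suffices to treat $n\le Rn_0$.

Consider the testing problem of (F2) on one group, with $2n_0$ samples. The convex hulls of the null and alternative sample laws are at total variation distance at most $2/3$. Otherwise the minimax theorem would give a test whose two worst-case errors sum to less than $1/3$, contradicting (F2). So there are finitely supported null and alternative priors, on strictly positive laws, whose sample mixtures have overlap at least $1/4$.

To define $\pi_\theta$, draw one law for each group independently from that group's prior of type $\theta$, and give each group mass $1/R$. Since $W$ determines the group, the conditional mutual information is the average over groups. This proves the first claim.

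Generate the samples by drawing uniform group labels and reading the next entry from a sample sequence for the chosen group. Use the same labels under both priors. Couple the first $2n_0$ entries of each group's sequence optimally, independently across groups. The two data sets agree if all $R$ couplings succeed and no label occurs more than $2n_0$ times.

To bound the probability of the second event, read $\mathrm{Poisson}(Rn_0)$ labels from an infinite sequence. The $R$ counts are then independent $\mathrm{Poisson}(n_0)$ variables. They all lie in $[n_0,2n_0]$ with probability at least $c_1^R$, where

$$c_1=\inf_{j\ge1}\mathbb P(j\le\mathrm{Poisson}(j)\le2j)>0.$$

In that case at least $n$ labels were read, and none occurs more than $2n_0$ times among the first $n$. The overlap is thus at least $(c_1/4)^R$. ■

**Theorem 2**

*Proof:*

**Lower bound.** Fix $\rho<\min\{1/10,\ \eta/10,\ f(2)/(2q)\}$ and put $k=\lfloor(1-7\rho)K\rfloor$. For small $\epsilon$, Theorem 1 applies, and

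$$k+2\le K,\qquad N^{1-9\rho}\le J\le N .$$

Let $Q$ be strictly positive. If $I_Q(Y_1;Y_2|W)=0$, the graph of $QT$ is the complete graph on $U_k$ minus the edge $(a,b)$. If $I_Q(Y_1;Y_2|W)\ge2\tau_0^2$, it is the complete graph.

In both cases (A1) holds, because $(1-7\rho)(\log q)/k\ge\epsilon$ and $2\rho\tau_0^2-1/k>\epsilon$. Assumption (A2) holds because the diameter is at most $2$ and $2\rho q<f(2)$. Both assumptions are preserved by taking independent blocks and adding isolated uniform nodes. We distinguish three ranges of $L$.

*Range 1: $L<3\log K$.* Use one block with law $QT$. Applying $T$ to each sample turns an estimator with error at most $1/3$ into a test of the kind covered by (F2). So more than $c_0J^{6/7}$ samples are needed. Here $\Psi\le6N^{6/7}\log K$.

In the other two ranges we use the following observation. Suppose there are $m\ge p/(2K)$ independent blocks. Each draws its law from one of two priors according to its own fair bit, and its graph determines that bit. Suppose the two $n$-sample mixtures for a block have overlap at least $e^{-L/2}$.

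The posterior factorizes over blocks, so any estimator recovers all the bits with probability at most $(1-e^{-L/2}/2)^m$. For $L\ge3\log K$ and $K\ge64$,

$$\left(1-\tfrac12e^{-L/2}\right)^m\le\exp\left(-\frac{\delta e^{L/2}}{4K}\right)\le e^{-2\delta}<1-\delta. \tag{4}$$

The estimator then has error greater than $\delta$ on some model in the support of the prior.

*Range 2: $3\log K\le L\le J/J_0$.* Apply Lemma 5 with $R=\lfloor L/(2\log(1/c))\rfloor$. Then $1\le R\le J/J_0$, $R=\Omega(L)$ and $c^R\ge e^{-L/2}$. Use $m=\lfloor p/(k+2)\rfloor$ blocks with laws $QT$, where $Q$ is drawn from $\pi_0$ or $\pi_1$. Applying $T$ cannot decrease overlap. By (4), $\Omega(J^{6/7}L^{1/7})$ samples are needed. Here $\Psi\le2N^{6/7}L^{1/7}$.

*Range 3: $L>J/J_0$.* Use $m=\lfloor p/2\rfloor$ blocks of two nodes. A block is either uniform on $\mathcal X^2$, or the mixture of that law and the uniform law on the diagonal, with weights $1-\rho$ and $\rho$. The second law has constant positive mutual information and $\phi=\rho$. So (A1) and (A2) hold for small $\epsilon$.

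The overlap for $n$ samples is at least $(1-\rho)^n$, which is at least $e^{-L/2}$ when $n\le L/2$. By (4), more than $L/2$ samples are needed. Here $N\le J_0N^{9\rho}L$, so $\Psi\le2J_0N^{9\rho}L$.

In each range, the number of samples needed exceeds $N^{-10\rho}\Psi\ge N^{-\eta}\Psi$ once $\epsilon$ is small. The partition into blocks depends only on the parameters, so revealing it does not help.

**Upper bound.** Put $\tau=\epsilon^2$ and $R=\lceil(K+3)L\rceil$. For every pair $i\ne j$ and every $A\subseteq V\setminus\{i,j\}$ with $|A|<K$, apply the test of Lemma 4 to $(X_i,X_j,X_A)$. Use the same samples for all tests. Declare $(i,j)$ an edge when all its tests reject conditional independence.

If $(i,j)$ is not an edge, the null hypothesis holds for $A=\mathcal N_i$, and $|\mathcal N_i|<K$ by Lemma 1. If $(i,j)$ is an edge, then $I(X_i;X_j|X_A)>\epsilon$ for every $A$. For small $\epsilon$ we have $\epsilon>2h(\tau)+2\tau\log q$, so Lemma 1 places each of these laws in the alternative.

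There are at most $p^{K+3}$ tests, so the error probability is at most $p^{K+3}e^{-R}\le\delta$. Each conditioning variable $X_A$ takes at most $N$ values. The number of samples is therefore

$$O\big(q\epsilon^{-8}(N^{6/7}R^{1/7}+R)\big)=O_q(\epsilon^{-9}\Psi).\qquad ■$$
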